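# Robust Utility Maximization in Continuous-Time Markets with Friction: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust utility maximization with trading costs in continuous time, under a time-consistent family of possibly singular priors. For exponential utility we construct a maximizer as the pathwise solution of a gradient flow. This covers one asset with strictly convex costs of power growth and any number of assets with quadratic costs. It needs no compactness, no semimartingale property and no additional set-theoretic axiom. For every utility function that is neither exponential nor affine, we construct a one-asset market in which no maximizer is Borel or can be obtained by measurable selection. With four assets and a bid-ask spread, the same failure occurs for every utility function.

## 1 Introduction

A trader holds $H_t$ shares at time $t\in[0,1]$ and pays a cost that depends on the speed of trading. Once the final position is valued, the trader is left with wealth $V(H)$. The law of the market is only known to lie in a set $\mathfrak P$, whose elements may be mutually singular. We ask whether the problem

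$$\sup_{H}\ \inf_{P\in\mathfrak P}E^P\big[U(V(H))\big]\tag{1.1}$$

has a solution.

For finitely many trading dates, Neufeld and Šikić [NS] give a positive answer for all concave utility functions bounded from above, under a no-arbitrage and a regularity condition. They use backward induction and measurable selection. For a single prior, Guasoni and Rásonyi [GR] give a positive answer in continuous time, using convex combinations of a maximizing sequence. When time is continuous and $\mathfrak P$ is nondominated, neither argument is available.

We show that the answer then depends on the utility function. Take one asset and a cost rate $\kappa|u|+\lambda|u|^\alpha$ with $\lambda>0$ and $\alpha>1$. Among the utility functions on $\mathbb R$ that are bounded from above, *the exponential ones are the only ones for which every market has a limit measurable maximizer*. Limit measurability is the measurability that selection theorems deliver. The negative part also covers logarithmic and power utility, and it holds with purely proportional costs or with no costs at all.

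The closest earlier work is [NS] and [GR]. Further discrete-time results are in [Nu, Ba, DTY], in [BCK] under the assumption that medial limits exist, and in [CF] under projective determinacy. In continuous time, [CR] treats transaction costs when the uncertainty is a family of price processes on one probability space. Nondominated markets without trading costs are studied in [DK, MPZ, NN2, KW] for specific classes of priors. The duality approach of [BKN, CN] obtains optimizers from medial limits. We know of no earlier existence theorem with friction for general time-consistent nondominated priors in continuous time. Nor do we know an earlier result showing that nonconstructive tools cannot be avoided for such priors.

To prove existence, we let the trader look ahead to the next point of a dyadic grid. Such relaxations are familiar from differential games [Fr] and from information relaxation bounds [BSS]. Our main observation is that, at each fixed time, the exponentiated costs-to-go form a reverse supermartingale *in the mesh*, under all priors at once. They therefore converge quasi-surely, and no subsequence depending on the prior is needed. The relaxed optimizers are gradient flows, and the classical monotonicity argument [Br] identifies their limit path by path.

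In the counterexamples the relevant dates accumulate at time zero, as in Tsirelson's example [Ts]. We use a category argument of the kind found in [Bl, HM]. Tsirelson's obstruction disappears in a convex problem, because one can average. The work lies in finding an obstruction that survives averaging and involves only two real variables, which then play the roles of wealth and continuation utility.

Section 2 contains the setting and the main results, and Section 3 gives examples. Section 4 analyzes one step of the relaxed recursion. The existence theorem is proved in Section 5 and the nonexistence theorems in Section 6.

**Notation.** For a path $\omega$ we write $\omega^t:=\omega_{\cdot\wedge t}$. A function of $\omega$ is *$t$-determined* if it depends only on $\omega^t$. A function $f$ is upper semianalytic (usa) if all sets $\{f>a\}$ are analytic. We write $f^*$ for the convex conjugate and $\partial f$ for the subdifferential, which is empty where $f$ is infinite.

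## 2 Optimization Problem

Let $\Omega$ be a nonempty Borel set of càdlàg paths on $[0,1]$ that take values in a Euclidean space and start at $0$. Let $\mathcal F_t$ be generated by $\omega\mapsto\omega^t$. For all $t$ and $\omega$ we are given a nonempty set $\mathfrak P_t(\omega)$ of probability measures on $\Omega$. It depends only on $\omega^t$, and its elements are concentrated on $\{\tilde\omega:\tilde\omega^t=\omega^t\}$. Put $\mathfrak P:=\mathfrak P_0$. A property holds quasi-surely (q.s.) if it holds $P$-a.s. for every $P\in\mathfrak P$.

We use the time-consistency conditions of [NvH], at deterministic times only.

**Assumption 2.1.** Let $s\le t$ and $P\in\mathfrak P_s(\omega)$.

1. The graph of $\mathfrak P_t$ is analytic.
2. The regular conditional distribution of $P$ given $\mathcal F_t$ lies $P$-a.s. in $\mathfrak P_t(\cdot)$.
3. If $\nu$ is a $t$-determined universally measurable kernel with $\nu(\cdot)\in\mathfrak P_t(\cdot)$, then $\int\nu(\tilde\omega)\,P(d\tilde\omega)\in\mathfrak P_s(\omega)$.

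**Assumption 2.2.** The price $S_t(\omega)\in\mathbb R^d$, the cost rate $G_t(\omega,u)\in[0,\infty)$ and the terminal value $R(\omega,x)\in\mathbb R\cup\{-\infty\}$ are jointly Borel. Moreover:

1. $S_t$ and $G_t$ are $t$-determined, and each path of $S$ is bounded.
2. $G_t(\omega,\cdot)$ is convex on $\mathbb R^d$ and vanishes at $0$.
3. $R(\omega,\cdot)$ is concave and upper-semicontinuous on $\mathbb R^d$.

A *market* is a collection of data satisfying these two assumptions. The set $\mathcal H$ of strategies consists of all $\mathbb R^d$-valued processes $H$ such that $H_0=0$, each $H_t$ is $t$-determined and universally measurable, and the paths are q.s. absolutely continuous. The terminal wealth is

$$V(H):=R(H_1)-\int_0^1\big(S_t\cdot\dot H_t+G_t(\dot H_t)\big)\,dt .$$

A *utility function* is a concave nondecreasing map $U:\mathbb R\to\mathbb R\cup\{-\infty\}$ that is nonconstant on the interior $O$ of its domain. We put $\mathcal U(H):=\inf_{P\in\mathfrak P}E^P[U(V(H))]$, where an undefined expectation counts as $-\infty$. A *maximizer* maximizes $\mathcal U$ over all of $\mathcal H$.

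**Definition 2.3.** The limit $\sigma$-field $\mathcal L$ is the smallest $\sigma$-field that contains the Borel sets and is closed under the Souslin operation. A strategy is *limit measurable* if each $H_t$ is $\mathcal L$-measurable.

Limit measurable maps include Borel maps, semianalytic functions and Jankov–von Neumann selectors, and they are closed under composition [BS, Appendix B]. They are universally measurable and have the Baire property [Ke, Section 29].

**Assumption 2.4.** For each $\omega$ there are $a>0$ and $\alpha>1$ with $G_t(\omega,u)\ge a|u|^\alpha$ for all $t,u$, and $\sup_tG_t(\omega,u)<\infty$ for all $u$. In addition, one of the following holds:

1. $d=1$ and $G_t(\omega,\cdot)$ is strictly convex.
2. $G_t(\omega,u)=\lambda_t(\omega)\,u\cdot\Lambda u$ for a constant symmetric positive definite matrix $\Lambda$.

Our first main result is the following.

**Theorem 2.5.** *Let $U(x)=-e^{-\gamma x}$ with $\gamma>0$. Every market satisfying Assumption 2.4 has a limit measurable maximizer. If the value (1.1) is not $-\infty$, such a maximizer is given q.s. by the unique solution of*

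$$0\in S_t+\partial G_t(\dot H_t)+\partial w_t(H_t)\quad\text{for a.e. }t,\qquad H_0=0,\tag{2.1}$$

*where $w$ is the convex cost-to-go defined in (5.2).*

**Remark 2.6.** No condition of no-arbitrage type is needed, because superlinear costs exclude scalable arbitrage. The sets $\mathfrak P_t(\omega)$ need not be convex or compact. The domain of $R(\omega,\cdot)$ may have empty interior, in contrast to [NS].

For the negative results we fix any convex function $G:\mathbb R\to[0,\infty)$ such that

$$G(u)=\kappa u+O(u^\alpha)\quad\text{as }u\downarrow0,\qquad\text{for some }\kappa\ge0,\ \alpha\in(1,2].\tag{2.2}$$

Then $G(0)=0$ and $G(u)\ge\kappa u$ for all $u$. We call a market *bounded* if the prices lie in a compact subset of $(0,\infty)$ and $R(x)=\xi+x\cdot S_1$ for a bounded endowment $\xi$.

**Theorem 2.7.** *Let $U$ be a utility function that on $O$ is neither affine nor of the form $a-be^{-\gamma x}$. There is a bounded market with one asset, cost rate $G$ and convex sets of priors such that:*

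*(a) The value (1.1) is finite and is approached by Borel strategies.*

*(b) There is a Cantor set in $\Omega$ on which, for every maximizer $H$, some $H_t$ lacks the Baire property. In particular, no maximizer is limit measurable.*

*(c) If a medial limit exists, then a maximizer exists.*

The next theorem shows that the second half of Assumption 2.4 cannot be dropped.

**Theorem 2.8.** *Let $\kappa>0$ in (2.2) and let $U$ be any utility function. There is a bounded market with four assets, cost rate $\sum_{j=1}^4G(u_j)$ and convex sets of priors for which (a), (b) and (c) hold.*

Theorems 2.5 and 2.7 together give the dichotomy.

**Corollary 2.9.** *Let $G(u)=\kappa|u|+\lambda|u|^\alpha$ with $\kappa\ge0$, $\lambda>0$ and $\alpha>1$. Let $U:\mathbb R\to\mathbb R$ be a utility function bounded from above. Every one-asset market with cost rate $G$ has a limit measurable maximizer if and only if $U(x)=a-be^{-\gamma x}$ with $b,\gamma>0$.*

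**Remark 2.10.** Medial limits exist under the continuum hypothesis [Me]. By (c), one therefore cannot prove that the markets above have no maximizer at all.

On the other hand, the proofs of (a) and (b) use only dependent choice (DC). It is consistent with ZF+DC that all sets of reals have the Baire property [Sh]. The existence of a maximizer in these markets is thus independent of ZF+DC. Under projective determinacy, all projective sets have the Baire property [Ke, 38.17], so projective strategies as in [CF] do not help either.

We do not decide whether ZFC alone yields a maximizer in these markets. The case of exponential utility with a spread and two or three assets also remains open.

## 3 Examples

**Example 3.1.** Let $\Omega$ consist of all càdlàg paths in $\mathbb R^d$ starting at $0$, and let $S^j_t=S_0^je^{\omega^j_t}$. Let the priors be the semimartingale laws whose differential characteristics lie in a given nonempty Borel set of Lévy triplets. Assumption 2.1 holds by [NN1].

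Take quadratic costs as in [AC]. Put $R(x)=0$ for $x=-X$ and $R(x)=-\infty$ otherwise. Theorem 2.5 gives an optimal liquidation of the portfolio $X$ under joint uncertainty about drift, volatility and jumps.

**Example 3.2.** In the same setting take $d=1$ and $G_t(u)=\kappa_t|u|+\lambda_t|u|^{3/2}$. Here $\kappa\ge0$ and $\lambda>0$ are Borel and adapted, and $\kappa,\lambda,1/\lambda$ have bounded paths. With $R(x)=\xi+xS_1$, Theorem 2.5 gives an optimal hedge for an arbitrary Borel claim $\xi$ under a spread and square-root impact.

**Example 3.3.** Theorem 2.7 applies to logarithmic utility, power utility and $U(x)=-e^{-x}-e^{-2x}$. In each case the cost rate may be $0$, $\kappa|u|$ or $\lambda u^2$.

## 4 One-Period-Model

### 4.1 Setup

The assumptions of Theorem 2.5 are in force in Sections 4 and 5. Put

$$\ell_t(u):=S_t\cdot u+G_t(u),\qquad L(\varphi):=\int_0^1\ell_t(\dot\varphi_t)\,dt-R(\varphi_1),$$

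$$\rho_t(f)(\omega):=\frac1\gamma\log\sup_{P\in\mathfrak P_t(\omega)}E^P[e^{\gamma f}].$$

Our problem is to minimize $\rho_0(L(H))$. When $f$ depends on a parameter $x$, we apply $\rho_t$ for each fixed $x$. The following standard lemma is proved in the Appendix.

**Lemma 4.1.** *Let $f:\Omega\times\mathbb R^d\to(-\infty,\infty]$ be usa. Then $\bar f:=\rho_t(f)$ is usa. If $s\le t$, and $Y:\Omega\to\mathbb R$ and $Z:\Omega\to\mathbb R^d$ are $t$-determined and universally measurable, then*

$$\rho_s\big(Y+f(\cdot,Z)\big)=\rho_s\big(Y+\bar f(\cdot,Z)\big).$$

Fix $\omega$. By Assumption 2.4, $\ell_r^*$ is finite, continuously differentiable, and bounded on bounded sets uniformly in $r$. For $s<t$ put $q_{s,t}:=(\int_s^t\ell_r^*\,dr)^*$. For every absolutely continuous $\varphi$, Fenchel's inequality gives

$$-\int_s^t\ell_r^*(0)\,dr\ \le\ q_{s,t}(\varphi_t-\varphi_s)\ \le\ \int_s^t\ell_r(\dot\varphi_r)\,dr.\tag{4.1}$$

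So $q_{s,t}$ is finite and $q_{s,t}(0)\le0$. As the conjugate of a finite differentiable function, it is superlinear and strictly convex. It is also $t$-determined and jointly Borel in all variables.

If $p\in\partial q_{s,t}(z)$, then $z=\int_s^t\nabla\ell_r^*(p)\,dr$. The path with $\dot\varphi_r=\nabla\ell_r^*(p)$ then gives equality on the right of (4.1), and we call it the *cheapest path*. It follows that the operators

$$(Q_{s,t}v)(\omega,x):=\inf_y\big[q_{s,t}(\omega,y-x)+v(\omega,y)\big]$$

satisfy $Q_{s,r}Q_{r,t}=Q_{s,t}$ for $s<r<t$.

We call $v:\Omega\times\mathbb R^d\to(-\infty,\infty]$ *regular at $t$* if it has the following properties:

- It is $t$-determined, and convex and lower-semicontinuous in $x$.
- The map $\omega\mapsto\min_{y\in B}[f(\omega,y)+v(\omega,y)]$ is usa for every closed ball $B$ and every real Borel function $f$ that is continuous in $y$.

The function $-R$ is regular at $1$, because Borel sets with compact sections have Borel projections [Ke, 28.8].

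**Proposition 4.2.** *Let $s<t$ and let $v$ be regular at $t$.*

*(i) If $v(\omega,\cdot)\not\equiv\infty$, then $Q_{s,t}v(\omega,\cdot)$ is finite and convex, and its infimum is attained at a unique point $y(\omega,x)$. Otherwise put $y(\omega,x):=x$. The function $Q_{s,t}v$ is usa, $y$ is universally measurable, and both are $t$-determined.*

*(ii) The function $\rho_s(Q_{s,t}v)$ is regular at $s$.*

*(iii) If $v(\omega,\cdot)\not\equiv\infty$, the cheapest path $\varphi$ from $x$ to $y(\omega,x)$ satisfies $0\in\partial\ell_r(\dot\varphi_r)+\partial(Q_{r,t}v)(\varphi_r)$ for a.e. $r\in[s,t)$.*

### 4.2 Proof of Proposition 4.2

(i) A proper convex function has an affine minorant, and $q_{s,t}$ is finite, superlinear and strictly convex. This gives the first claim.

Let $Q^Bv$ denote the infimum restricted to $y$ in a closed ball $B$. It is usa in $\omega$. In $x$ it is either continuous or identically $\infty$. Rounding $x$ to finer and finer grids shows that it is jointly usa [BS, Lemma 7.30]. Hence so is $Q_{s,t}v$, a countable infimum of such functions. On the set $\{Q_{s,t}v<\infty\}$ we have $y\in B$ exactly when $Q^Bv=Q_{s,t}v$. So $y$ is universally measurable.

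(ii) Put $w:=Q_{s,t}v$ and $v':=\rho_s(w)$. Hölder's inequality shows that $v'$ is convex. It is the supremum over $M\in\mathbb N$ and $P\in\mathfrak P_s(\omega)$ of

$$f_M(P,y):=\tfrac1\gamma\log E^P\big[e^{\gamma(w(\cdot,y)\wedge M)}\big].$$

These functions are real, continuous in $y$ and usa in $P$. So $v'>-\infty$, and $v'$ is lower-semicontinuous. Let $B_0$ be a countable dense subset of $B$. By compactness of $B$,

$$\min_B\,(f+v')=\sup_{M,k}\ \sup_{P_1,\dots,P_k\in\mathfrak P_s(\omega)}\ \inf_{y\in B_0}\Big[f(\omega,y)+\max_{j\le k}f_M(P_j,y)\Big].$$

The right-hand side is usa by [BS, Lemma 7.30 and Proposition 7.47].

(iii) Write $y=y(\omega,x)$. Since $q_{s,t}$ is finite, there is $p\in\partial q_{s,t}(y-x)$ with $-p\in\partial v(y)$. Then $p\in\partial\ell_r(\dot\varphi_r)$ and $p\in\partial q_{r,t}(y-\varphi_r)$. Adding the subgradient inequalities for $q_{r,t}$ and $v$ gives, for all $x',y'$,

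$$q_{r,t}(y'-x')+v(y')\ge q_{r,t}(y-\varphi_r)+v(y)-p\cdot(x'-\varphi_r).$$

Hence $-p\in\partial(Q_{r,t}v)(\varphi_r)$. ∎

## 5 Continuous-Time-Model

Let $\rho^*:=\inf_{H\in\mathcal H}\rho_0(L(H))$. If $\rho^*=\infty$, the zero strategy is a maximizer. So we assume $\rho^*<\infty$.

Let $\mathbb T_n:=\{k2^{-n}:0\le k\le2^n\}$. For $t<1$, let $t[n]$ be the first point of $\mathbb T_n$ strictly after $t$. Define backward in time

$$v^n_1:=-R,\qquad w^n_t:=Q_{t,t[n]}\,v^n_{t[n]}\quad(t<1),\qquad v^n_t:=\rho_t(w^n_t)\quad(t\in\mathbb T_n,\ t<1).\tag{5.1}$$

The minimization takes place inside $\rho_t$, which is the reverse of the order in [NS, Nu]. The trader thus sees each period before trading in it. By Proposition 4.2, each $v^n_t$ is regular at $t$.

Let $\mathfrak B$ be the family of open balls with rational center and radius. Call $(t,\omega)$ *good* if the limit

$$a_B(t,\omega):=\lim_{n\to\infty}\ \inf_{x\in B}w^n_t(\omega,x)$$

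exists in $(-\infty,\infty]$ for every $B\in\mathfrak B$ and is finite for at least one $B$. Define

$$w_t(\omega,x):=\sup_{B\ni x}a_B(t,\omega)\ \text{ if }(t,\omega)\text{ is good},\qquad w_t(\omega,\cdot):\equiv\infty\ \text{ otherwise}.\tag{5.2}$$

At a good pair, $w^n_t$ epi-converges to $w_t$ [RW, Chapter 7]. This means that $\liminf w^n_t(x_n)\ge w_t(x)$ whenever $x_n\to x$, and that $w^n_t(x_n)\to w_t(x)$ for some such sequence. Consequently $w_t$ is convex and lower-semicontinuous, and $\min_{\bar B}w_t\le a_B$. In particular $w_t$ is proper.

For rational $r\in(t,t[n])$ we have $w^n_t=Q_{t,r}w^n_r$. By continuity, $\inf_Bw^n_t$ is therefore an infimum over rational $x$ and $y$. So the good set and the functions $a_B$ are measurable for $\mathcal B([0,1))\otimes\mathcal L$.

Theorem 2.5 rests on three propositions.

**Proposition 5.1.** *There are absolutely continuous paths $\varphi^n(\omega)$ starting at $0$ such that $L(\varphi^n)$ is universally measurable, $\rho_0(L(\varphi^n))\le\rho^*$, and q.s.*

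$$0\in\partial\ell_t(\dot\varphi^n_t)+\partial w^n_t(\varphi^n_t)\quad\text{for a.e. }t.\tag{5.3}$$

**Proposition 5.2.** *Quasi-surely, $(t,\omega)$ is good for a.e. $t$.*

**Proposition 5.3.** *For all $\omega$ and $t$, the inclusion (2.1) has at most one absolutely continuous solution on $[0,t]$. Let $\widehat H_t(\omega)$ be its value at $t$, or $0$ if there is no solution. Then $\widehat H_t$ is $t$-determined and limit measurable.*

### 5.1 Proofs of Propositions 5.1–5.3

*Proof of Proposition 5.1.* Let $(Z_t)_{t\in\mathbb T_n}$ satisfy $Z_0=0$, with each $Z_t$ being $t$-determined and universally measurable. Put

$$J^n_t(Z):=\sum_{s\in\mathbb T_n,\,s<t}q_{s,s[n]}(Z_{s[n]}-Z_s)+v^n_t(Z_t).$$

If $Y$ denotes the sum, then $J^n_{t[n]}(Z)\ge Y+w^n_t(Z_t)$. By Lemma 4.1,

$$\rho_0\big(J^n_{t[n]}(Z)\big)\ge\rho_0\big(J^n_t(Z)\big).\tag{5.4}$$

For $H\in\mathcal H$, (4.1) gives $J^n_1(H)\le L(H)$ q.s. Therefore

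$$v^n_0(0)\le\rho_0(J^n_t(H))\le\rho_0(L(H))\qquad(t\in\mathbb T_n).\tag{5.5}$$

Now define $\varphi^n$ on $\mathbb T_n$ by applying the minimizers of Proposition 4.2(i) successively, and interpolate by cheapest paths. For $Z=\varphi^n$ we have equality in (5.4), and $J^n_1(\varphi^n)=L(\varphi^n)$. Thus $\rho_0(J^n_t(\varphi^n))=v^n_0(0)\le\rho^*$ for all $t\in\mathbb T_n$. In particular $v^n_t(\varphi^n_t)<\infty$ q.s., and Proposition 4.2(iii) gives (5.3). ∎

*Proof of Proposition 5.2.*

**Step 1: refining the grid.** Since $q_{s,r}$ is $r$-determined, it can be moved inside $\rho_r$. Hence, for $s<r<t$ and $v$ regular at $t$,

$$Q_{s,r}\,\rho_r(Q_{r,t}v)\ge\rho_r(Q_{s,t}v).\tag{5.6}$$

Apply this at the midpoints of $\mathbb T_n$ and use $\rho_s\rho_r=\rho_s$. Backward induction gives $v^{n+1}\ge v^n$ on $\mathbb T_n$. It follows that, for every $t<1$,

$$w^{n+1}_t\ge\rho_{t[n+1]}(w^n_t).\tag{5.7}$$

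Indeed, if $t[n+1]=t[n]$, the right-hand side equals $w^n_t$ and we use $v^{n+1}\ge v^n$. Otherwise we also use (5.6) with the times $t<t[n+1]<t[n]$.

**Step 2: convergence.** Fix $t<1$, $P\in\mathfrak P$ and $B\in\mathfrak B$. Put $M_n:=\exp(\gamma\inf_Bw^n_t)\in(0,\infty]$. This function is $t[n]$-determined and universally measurable, so it is $P$-a.s. equal to an $\mathcal F_{t[n]}$-measurable one. By (5.7) and Assumption 2.1(2),

$$M_{n+1}\ge E^P[M_n\mid\mathcal F_{t[n+1]}]\quad P\text{-a.s.}$$

The $\sigma$-fields decrease in $n$. For every $k\in\mathbb N$, the sequence $(M_n\wedge k)$ is therefore a bounded reverse supermartingale and converges a.s. So $M_n$ converges a.s. in $[0,\infty]$. Its limit is at least $E^P[M_1\wedge1\mid\bigcap_n\mathcal F_{t[n]}]$, which is strictly positive. Thus $a_B$ exists a.s. in $(-\infty,\infty]$.

**Step 3: finiteness.** Choose $H\in\mathcal H$ with $\rho_0(L(H))<\infty$. By (4.1),

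$$w^n_t(H_{t[n]})\le v^n_{t[n]}(H_{t[n]})\le J^n_{t[n]}(H)+\int_0^1\ell_r^*(0)\,dr .$$

By (5.5) and Fatou's lemma, the lower limit of the right-hand side is a.s. less than $\infty$. Since $H_{t[n]}\to H_t$, we get $a_B<\infty$ for all $B\ni H_t$.

So for each $t$, the pair $(t,\omega)$ is good $P$-a.s. Fubini's theorem completes the proof. ∎

*Proof of Proposition 5.3.* The inclusion (2.1) reads $\dot H_s\in\mathcal A_s(H_s)$, where

$$\mathcal A_s(x):=\{u:0\in\partial\ell_s(u)+\partial w_s(x)\}=\nabla\ell_s^*\big(-\partial w_s(x)\big).$$

For $u\in\mathcal A_s(x)$ and $u'\in\mathcal A_s(x')$ we have

$$(u-u')\cdot\Lambda(x-x')\le0,$$

where $\Lambda:=1$ in case (1) of Assumption 2.4. In case (1) this holds because $\nabla\ell_s^*$ and $\partial w_s$ are nondecreasing. In case (2) it follows from $-S_s-2\lambda_s\Lambda u\in\partial w_s(x)$ and the monotonicity of $\partial w_s$. So the $\Lambda$-distance between two solutions does not increase, which proves uniqueness.

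For $s<t$ we have $s[n]\le t$ for large $n$. Hence $w_s$ is $t$-determined, and so is $\widehat H_t$.

We turn to measurability. We have $u\in\mathcal A_s(x)$ if and only if $w_s(x)$ is finite and $y=x$ minimizes $\ell_s(u+y-x)+w_s(y)$. Since $\min_{\bar B}w_s\le a_B$, the second condition is equivalent to

$$\ell_s(u)+w_s(x)\le\sup_{y\in B}\ell_s(u+y-x)+a_B(s,\omega)\quad\text{for all }B\in\mathfrak B .$$

These are countably many jointly measurable conditions. The map $(s,\varphi)\mapsto\dot\varphi_s$ has a Borel version on $[0,t]\times W^{1,1}([0,t])$. By Fubini's theorem, the set of pairs $(\omega,\varphi)$ for which $\varphi$ solves (2.1) on $[0,t]$ belongs to $\mathcal L\otimes\mathcal B(W^{1,1})$.

The projection of such a set onto $\Omega$ is obtained from $\mathcal L$ by the Souslin operation [DM, Chapter III], so it lies in $\mathcal L$. Intersecting with $\{\varphi_t\in E\}$ for Borel $E$ before projecting shows that $\widehat H_t$ is $\mathcal L$-measurable. ∎

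### 5.2 Proof of Theorem 2.5

By Proposition 5.1 and Fatou's lemma, $\liminf_nL(\varphi^n)<\infty$ q.s. Fix an $\omega$ for which this holds, (5.3) holds for all $n$, and a.e. $t$ is good. Pass to a subsequence, depending on $\omega$, along which $L(\varphi^n)$ tends to its lower limit.

The function $R(\omega,\cdot)$ has an affine majorant and $S(\omega)$ is bounded. So $(\dot\varphi^n)$ is bounded in $L^\alpha$ by Assumption 2.4. Along a further subsequence, $\varphi^n\to\varphi$ uniformly and $\dot\varphi^n\to\dot\varphi$ weakly in $L^\alpha$. By convexity and lower-semicontinuity, $L(\varphi)\le\liminf L(\varphi^n)$.

We claim that $\varphi$ solves (2.1). Let $t$ be good and satisfy (5.3) for all $n$, and let $u$ be a cluster point of $(\dot\varphi^n_t)$. Choose $p_n\in\partial\ell_t(\dot\varphi^n_t)$ with $-p_n\in\partial w^n_t(\varphi^n_t)$. The map $\partial\ell_t$ is locally bounded and has a closed graph. So $p_n\to p\in\partial\ell_t(u)$ along a subsequence.

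Given $y$, choose $y_n\to y$ with $w^n_t(y_n)\to w_t(y)$. Passing to the limit in

$$w^n_t(y_n)\ge w^n_t(\varphi^n_t)-p_n\cdot(y_n-\varphi^n_t)$$

gives $w_t(y)\ge w_t(\varphi_t)-p\cdot(y-\varphi_t)$. As $w_t$ is proper, this shows $u\in\mathcal A_t(\varphi_t)$.

The set $\mathcal A_t(\varphi_t)$ is closed. It is also convex: in case (1) it is a continuous image of an interval, and in case (2) an affine image of a convex set. Lemma A.1 now gives $\dot\varphi_t\in\mathcal A_t(\varphi_t)$ for a.e. $t$, which proves the claim.

By Proposition 5.3, $\varphi=\widehat H(\omega)$, whichever subsequences were chosen. Hence $\widehat H\in\mathcal H$ and $L(\widehat H)\le\liminf_nL(\varphi^n)$ q.s. Fatou's lemma under each prior yields $\rho_0(L(\widehat H))\le\rho^*$. ∎

## 6 Markets without a Limit Measurable Maximizer

Both counterexamples encode the same system of convex inequalities. Its stages are numbered backward in time, so there is a last stage but no first one.

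### 6.1 A Convex System without a First Stage

Put $g(m):=|m|+m^2$. Let $\chi:\mathbb R\to[-1,1]$ be smooth and supported in $[0.9,2]$, with $\chi([0.9,1])=[-1,1]$. For the *signals* $i\in\{+,-\}\cup[-1,1]$ define

$$h_\pm(m):=\chi(\pm m)^3,\qquad h_i(m):=\sin^3\big(4m+\arcsin\sqrt[3]{i}\,\big)\quad(i\in[-1,1]).$$

Each $h_i$ maps $[-1,1]$ onto itself, and $h_i(0)=i$ for numerical $i$. Because of the cubes, $g\circ h_i$ is of class $C^2$. Let $K_0\ge1$ bound the first two derivatives of all $h_i$ and $g\circ h_i$.

For numerical $i$ define

$$F_i(m,m',c'):=g(m)+\frac1{K_0}\max\big\{|m'-h_i(m)|,\ c'-g(h_i(m))\big\}.$$

For $i=\pm$, let $F_i$ be the maximum of this expression and $\frac54c'\mp m$. We need three properties.

**(F1)** $F_i$ is convex. On $[-2,2]\times\mathbb R^2$ it is the maximum of a family $\mathcal T_i$ of affine functions $a_0+a_1m+a_2m'+a_3c'$ with $a_3\ge0$ and $|a_j|\le K$. The constant $K\ge1$ does not depend on $i$.

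Indeed, $g\pm h_i/K_0$ and $g-(g\circ h_i)/K_0$ are convex, and we take their supporting lines at the points of $[-2,2]$.

**(F2)** $F_i\big(\mu,h_i(\mu),g(h_i(\mu))\big)=g(\mu)$ for $|\mu|\le1$.

Only the extra term needs checking, and by symmetry only for $i=+$. If $\mu\le0.9$, it equals $-\mu\le g(\mu)$. If $\mu\ge0.9$, it is at most $1.6<g(0.9)$.

**(F3)** Put $D(m,c;\mu):=|m-\mu|+(c-g(\mu))^+$ and $A:=12K_0$. If $|m|\le2$, $|\mu|\le1$, $e\ge0$ and $c+e\ge F_i(m,m',c')$, then

$$D(m',c';h_i(\mu))\le A\big(D(m,c;\mu)+e\big).$$

To see this, write $D=D(m,c;\mu)$. Since $g$ is $5$-Lipschitz on $[-2,2]$, we have $c+e-g(m)\le5D+e$. So $|m'-h_i(m)|$ and $c'-g(h_i(m))$ are both at most $K_0(5D+e)$. Replacing $m$ by $\mu$ changes each of them by at most $K_0D$.

Let $e_n:=(2A)^{-n}/20$. Let $I_n$ consist of $+$, $-$ and a finite $e_n$-dense subset of $[-1,1]$. Then $\Sigma:=\prod_{n\ge1}I_n$ is a Cantor space.

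**Proposition 6.1.** *For $n\ge0$, let $m_n,c_n:\Sigma\to\mathbb R$ depend only on $(\sigma_k)_{k>n}$. Suppose that $|m_n|\le2$, that $c_n\le C$ for a constant $C\ge0$, and that*

$$c_n+e_n\ge F_{\sigma_n}(m_n,m_{n-1},c_{n-1})\qquad\text{for all }n\ge1,\ \sigma\in\Sigma.\tag{6.1}$$

*Then $m_0$ does not have the Baire property.*

*Proof.* **Step 1.** Let $\sigma\in\Sigma$, $N\ge0$ and $\zeta\in\{-1,1\}$. We show that we can achieve $|m_0-\zeta|<1$ by changing finitely many coordinates of $\sigma$ beyond the $N$-th.

Take $M$ large and redefine $\sigma_M,\sigma_{M-1},\dots,\sigma_{N+2}$ in this order. When we reach $\sigma_n$, the value $m_n$ is already fixed. Put $\sigma_n:=+$ if $m_n<0$ and $\sigma_n:=-$ otherwise. Then (6.1) gives $c_{n-1}\le\frac45(c_n+e_n)$. For $M$ large enough,

$$c_{N+1}\le(\tfrac45)^{M-N-1}C+4e_{N+1}\le5e_{N+1}.$$

Since $F_i(m,\cdot,\cdot)\ge g(m)\ge|m|$, we also have $|m_{N+1}|\le6e_{N+1}$.

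By surjectivity, there is $\mu^*\in[-1,1]$ with $h_{\sigma_1}\circ\dots\circ h_{\sigma_N}(\mu^*)=\zeta$. Choose a numerical signal $\sigma_{N+1}\in I_{N+1}$ within $e_{N+1}$ of $\mu^*$. Put $\mu_{N+1}:=0$ and $\mu_{n-1}:=h_{\sigma_n}(\mu_n)$. Then $|\mu_0-\zeta|\le A^Ne_{N+1}\le\frac1{40}$. By (F3),

$$|m_0-\mu_0|\le11A^{N+1}e_{N+1}+\sum_{n=1}^{N+1}A^ne_n\le\frac{11}{40}+\frac1{20}.$$

This proves the claim.

**Step 2.** Suppose that $\{m_0>0\}$ has the Baire property. Then this set or its complement is comeager in a cylinder obtained by fixing the first $N$ coordinates.

Permuting the values of finitely many later coordinates defines a countable group of homeomorphisms of this cylinder. By Baire's theorem, some whole orbit lies in the comeager set. But by Step 1, $m_0$ takes both strictly positive and strictly negative values on every orbit. This is a contradiction. ∎

### 6.2 Proof of Theorem 2.7

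**Step 1: lotteries.** The concave function $U$ has a second-order expansion at a.e. $z\in O$. Suppose that the points $(U(z),U'(z))$ for these $z$ all lay on one line. Then $U$ would solve a first-order linear equation with constant coefficients, so it would be affine or exponential.

Hence three such points $z_1<z_2<z_3$ give a nondegenerate triangle. After an increasing affine change of $U$, its centroid is $(0,1)$. Then $U(z_3)>0$. Moreover, there is $\eta_0\in(0,\frac12]$ such that, whenever $|v|\le\eta_0$ and $|p-1|\le\eta_0$, some law with full support on $\{z_1,z_2,z_3\}$ satisfies

$$E[U(\xi)]=v,\qquad E[U'(\xi)]=p.$$

We call this law the $(v,p)$-lottery. This is the only place where the hypothesis on $U$ is used.

Put

$$\eta:=\frac{\eta_0}{4K},\qquad t_n:=2^{-n},\qquad r_n:=r_0\delta^n,\qquad b_n:=2^nr_{n-1}.$$

The positive constants $\delta\le1/(100K)$ and $r_0\le\eta_0/10$ will be fixed in Step 5.

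**Step 2: the market.** Events happen only at the dates $t_n$, $n\ge1$. Every path is *alive* at $t_n$ for all large $n$. A path that is alive at $t_n$ carries a signal $\sigma_n\in I_n$, which was announced at $t_{n+1}$. At $t_n$, one of finitely many outcomes occurs:

- *Continue.* The price rises by $2^{-n}$ and a signal $\sigma_{n-1}\in I_{n-1}$ is announced. If $n=1$, there is no further signal and $\xi:=z_3$.
- *Stop.* The price jumps by $\kappa+\zeta$ with $\zeta\in\{-1,1\}$, and $\xi\in\{z_1,z_2,z_3\}$ is revealed. Nothing happens afterwards.

Let $S_0=2$ and $R(x)=\xi+xS_1$. We encode the outcomes at $t_n$ by distinct jumps of the canonical path with sizes in $(0,2^{-n}]$. Then $\Omega$ is $\sigma$-compact, and the paths that never stop form a copy of $\Sigma$.

Consider the following laws of the outcome at $t_n$. With probability $\pi$, continue with a prescribed next signal. Otherwise stop, draw $\xi$ from the $(v,p)$-lottery, and draw $\zeta$ independently with mean $\beta$. Given $\sigma_n=i$, the *basic laws* allow any next signal and have one of three types:

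1. $\pi=1$.
2. $\pi=0$, $p=1$, and $(\beta,v)$ equal to $(-1,\frac92b_n)$ or $(1,-\frac32b_n)$.
3. For $\tau=a_0+a_1m+a_2m'+a_3c'\in\mathcal T_i$, we take $\pi=\delta a_3$ and
$$\begin{aligned}(1-\pi)(p-1)&=-\eta(a_1+\delta a_2),\\ (1-\pi)p\beta&=-2^{-n}\delta(a_3+\eta a_2),\\ (1-\pi)v&=\eta r_n(3a_1+3a_2-a_0+e_n).\end{aligned}$$

Our constants ensure that $|p-1|\le\eta_0$, $|\beta|\le1$ and $|v|\le5b_n\le\eta_0$. Let $\mathcal C_n(i)$ be the closed convex hull of the basic laws.

Let $\mathfrak P_t(\omega)$ consist of all laws on $\{\tilde\omega^t=\omega^t\}$ with the following property. For each $t_n>t$, on the paths alive at $t_n$, the conditional law of the outcome given $\mathcal F_{t_{n+1}}$ lies in $\mathcal C_n(\sigma_n)$.

Equivalently, for all $i\in I_n$ and all $E$ in a countable algebra generating $\mathcal F_{t_{n+1}}$, the vector of outcome probabilities on $E\cap\{\text{alive at }t_n,\ \sigma_n=i\}$ lies in the cone generated by $\mathcal C_n(i)$. So $\mathfrak P_t$ has convex values and a Borel graph. Its values are nonempty because of type 1. The restrictions concern only one-step conditional laws, so they are preserved by conditioning and pasting. Thus Assumption 2.1 holds. Note also that every single path is charged by some prior.

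**Step 3: continuation values.** Let $H\in\mathcal H$. On paths alive at $t_n$, put

$$\theta_n:=H_{t_n},\qquad W_n:=\sum_{k>n}2^{-k}\theta_k .$$

Define $W_0$ by the same formula on the paths that never stop. By continuity of $H$, $\theta_n$ depends only on $(\sigma_k)_{k\ge n}$. So $W_n$ depends only on $(\sigma_k)_{k>n}$, and $W_n\to0$ as $n\to\infty$.

On a path that stops at $t_n$, integration by parts gives

$$V(H)\le\xi+W_n+\zeta\theta_n-\Gamma_n,\qquad\Gamma_n:=\int_0^{t_n}\big(G(\dot H_t)-\kappa\dot H_t\big)\,dt\ge0.\tag{6.2}$$

Equality holds if there is no trading after $t_n$.

Let $Y_0:=U(V(H))$ on the paths that never stop. Define recursively

$$Y_n:=\min_{\sigma_n\in I_n}\ \inf_{\text{basic laws}}\Big(\pi Y_{n-1}+(1-\pi)E\big[U(V(H))\mid\text{stop at }t_n\big]\Big).$$

This is a function of $(\sigma_k)_{k>n}$. A prior may lead surely to any given node and use basic laws from there on. Hence $\mathcal U(H)\le Y_n$ for all $n$ and $\sigma$.

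By concavity and (6.2), the conditional expectation above is at most $v+p(W_n+\beta\theta_n)$. The laws of type 2 therefore give

$$Y_n\le W_n+\tfrac32b_n-|\theta_n-3b_n|.\tag{6.3}$$

Letting $n\to\infty$ shows that $\mathcal U(H)\le0$ for every $H\in\mathcal H$.

When the $Y_n$ are finite, put

$$m_n:=\frac{W_n}{r_n}-3,\qquad c_n:=\frac{W_n-Y_n}{\eta r_n}.$$

For the law of type 3 belonging to $\tau$, we have the identity

$$\pi Y_{n-1}+(1-\pi)\big(v+p(W_n+\beta\theta_n)\big)=W_n-\eta r_n\big(\tau(m_n,m_{n-1},c_{n-1})-e_n\big).\tag{6.4}$$

To check it, substitute $Y_{n-1}=W_{n-1}-\eta r_{n-1}c_{n-1}$ and $W_{n-1}=W_n+2^{-n}\theta_n$. Then compare the coefficients of $c_{n-1}$, $W_n$, $\theta_n$ and $1$.

**Step 4: strategies with $\mathcal U(H)=0$.** For such a strategy, all $Y_n$ are finite and nonnegative. Multiplying (6.3) by $2^{-n}$ gives

$$|W_{n-1}-3r_{n-1}|\le\tfrac32r_{n-1}+(1+2^{-n})|W_n|.$$

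We iterate this, using $W_k\to0$ and $\prod_{k\ge1}(1+2^{-k})<2.8$, and obtain $|W_n|\le13r_n$. Inserting this bound in the last display gives $|m_n|\le2$ for all $n\ge0$. Since $Y_n\ge0$, also $c_n\le5/\eta$.

The left-hand side of (6.4) is at least $Y_n$. So $c_n+e_n\ge\tau(m_n,m_{n-1},c_{n-1})$ for all $\tau\in\mathcal T_{\sigma_n}$. By (F1), this is (6.1).

Proposition 6.1 shows that $W_0=\sum_k2^{-k}H_{t_k}$ lacks the Baire property on $\Sigma$. Hence so does some $H_{t_k}$.

**Step 5: Borel strategies approach $0$.** Fix $N$. Put $\mu_N:=0$ and $\mu_{n-1}:=h_{\sigma_n}(\mu_n)$ for $1\le n\le N$. Define $H^N$ as follows. Do not trade before $t_{N+2}$, after a stop, or after $t_1$. Otherwise trade at constant speed on each interval $[t_{n+1},t_n]$, in such a way that

$$W_n=r_n(3+\mu_n)\qquad(0\le n\le N).$$

This is a Borel strategy, because $\sigma_n$ is known at $t_{n+1}$. For $n\le N+1$ we have $1.9\,b_n\le\theta_n\le4b_n$. So the strategy only buys. Its speed on $[t_{n+1},t_n]$ is at most $8x_n$, where $x_n:=2^nb_n=4^nr_0\delta^{n-1}$.

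Below, $C$ denotes constants that do not depend on $n$, $N$, $\delta$ or on small $r_0$. By (2.2), $\Gamma_n\le Cx_n^\alpha$. On a path that stops at $t_n$, the expansion of $U$ at the points $z_j$ gives

$$U(V(H^N))\ge U(\xi)+U'(\xi)(W_n+\zeta\theta_n)-Cx_n^\alpha .$$

Moreover,

$$\frac{x_n^\alpha}{r_ne_n}=20\,r_0^{\alpha-1}\delta^{-\alpha}\big(2A\,4^\alpha\delta^{\alpha-1}\big)^n .$$

Choose $\delta$ so that the last bracket is at most $1$. Then choose $r_0$ so small that $Cx_n^\alpha\le\eta r_ne_n$ for all $n$. On the paths that never stop, $V(H^N)\ge z_3-Cr_0$. Since $U(z_3)>0$, we may also arrange that $Y_0\ge4r_0\ge W_0$.

We claim that $c_n\le g(\mu_n)$ for $0\le n\le N$. This holds for $n=0$, since $c_0\le0$. Assume it for $n-1$, and consider the three types of laws in the definition of $Y_n$.

- Type 1 gives $Y_{n-1}\ge(2-2\eta)r_{n-1}\ge W_n$.
- Type 2 gives at least $W_n+0.4\,b_n-\eta r_ne_n\ge W_n$.
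- By (6.4), type 3 gives at least $W_n-\eta r_n\tau(\mu_n,\mu_{n-1},c_{n-1})$. As $a_3\ge0$, (F1) and (F2) bound this below by $W_n-\eta r_ng(\mu_n)$.

This proves the claim. In particular $Y_N\ge0$. So under every prior, the paths alive at $t_N$ contribute a nonnegative amount to the expected utility.

On a path that stops at $t_n$ with $n>N$, we have $|V(H^N)-\xi|\le Cx_{N+1}$. Also, for every $P\in\mathfrak P$,

$$E^P[U(\xi);\text{stop at }t_n]\ge-5b_n\,P[\text{stop at }t_n],$$

because this linear inequality holds for each basic law. Hence $\mathcal U(H^N)\ge-Cx_{N+1}$, which tends to $0$.

Together with Step 3, this shows that the value is $0$ and proves (a). Step 4 then proves (b).

**Step 6: medial limits.** A medial limit is a positive linear extension of the limit to all bounded sequences. Applied to uniformly bounded sequences of functions, it preserves universal measurability and commutes with every expectation.

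Let $H_t$ be the medial limit of $(H^N_t)_N$. The paths of the $H^N$ are uniformly Lipschitz and affine between consecutive dates. The same is then true of $H$, so $H\in\mathcal H$.

Apply Jensen's inequality on each interval between dates. The resulting series converge uniformly in $N$, so $V(H)$ is at least the medial limit of $V(H^N)$. Jensen's inequality for $U$ now gives

$$E^P[U(V(H))]\ge\liminf_NE^P[U(V(H^N))]\ge0$$

for all $P\in\mathfrak P$. This proves (c). ∎

**Remark 6.2.** This market has no arbitrage. If $V(H)\ge\xi$ q.s., then (6.2) gives $|\theta_n|\le W_n$ for all $n$. The iteration of Step 4 then shows that all $\theta_n$ vanish, so $V(H)=\xi$.

### 6.3 Proof of Theorem 2.8

We take as $\mathfrak P_t(\omega)$ all laws on $\{\tilde\omega^t=\omega^t\}$, so that $\mathcal U(H)=\inf_\omega U(V(H)(\omega))$. It suffices to prove (a)–(c) for the criterion $\inf_\omega V(H)(\omega)$, with value $0$. Afterwards we add to $\xi$ a constant $z\in O$ such that $U(x)<U(z)$ for all $x<z$.

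**Step 1: the market.** The dates and signals are as above, and $r_n=r_0\delta^n$ with new small constants. Let $J_n$ be the pair of assets $\{1,2\}$ for even $n$ and $\{3,4\}$ for odd $n$.

Let $Z_n(i)\subset\mathbb R^4$ be the set of positions $y$ of the form

$$y^{J_n}=r_n(3+m,\,3+c),\qquad y^{J_{n-1}}=r_{n-1}(3+m',\,3+c'),$$

where $m,m'\in[-1,1]$, $c,c'\in[0,2]$ and $c\ge F_i(m,m',c')$. By (F1) and (F2), this set is nonempty, compact and convex. Define $s_n>0$ by

$$(1+2^n/\kappa)\,s_n=\frac{r_ne_n}{4K}.$$

All prices start at $2$. On $[t_{n+1},t_n)$, if the path has not stopped, the assets in $J_n$ cost $2+\kappa2^{-n}$ and the other two cost $2$.

At $t_n$ the path either continues with a new signal, which requires $n\ge2$, or stops with a label $a$ from the closed unit ball of $\mathbb R^4$. After a stop, the prices stay at $2+\kappa+a_j$, and

$$\xi:=s_n-\min_{y\in Z_n(\sigma_n)}a\cdot y .$$

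We encode the outcomes as before, and record $a$ by a jump $2^{-n}a$ in four further coordinates. The paths that stop at $t_1$ with $a=0$ form a copy of $\Sigma$.

For $H\in\mathcal H$ put

$$\Gamma_n:=\int_0^{t_n}\sum_j\big[(S^j_t-2-\kappa)\dot H^j_t+G(\dot H^j_t)\big]\,dt .$$

Each term of the integrand is nonnegative. For $j\in J_n$ and $t\in[t_{n+1},t_n)$, it is at least $\kappa2^{-n}|\dot H^j_t|$.

On a path that stops at $t_n$ we have $V(H)\le\xi+a\cdot H_{t_n}-\Gamma_n$. Neither $H_{t_n}$ nor $\Gamma_n$ depends on $a$. Minimizing over $a$ gives

$$\inf_aV(H)\le s_n-\operatorname{dist}\big(H_{t_n},Z_n(\sigma_n)\big)-\Gamma_n,\tag{6.5}$$

with equality if there is no trading after a stop. Since $s_n\to0$, the value is at most $0$.

**Step 2: strategies with $V(H)\ge0$.** Define $m_n$ and $c_n$ by

$$H^{J_n}_{t_{n+1}}=r_n(3+m_n,\,3+c_n).$$

They depend only on $(\sigma_k)_{k>n}$. By (6.5), $H_{t_n}$ lies within $s_n$ of $Z_n(\sigma_n)$. Also by (6.5), the holdings in $J_n$ change by at most $2^ns_n/\kappa$ on $[t_{n+1},t_n]$.

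So $(m_n,c_n,m_{n-1},c_{n-1})$ differs by at most $e_n/(4K)$ in each coordinate from a quadruple allowed in the definition of $Z_n(\sigma_n)$. Therefore $|m_n|\le2$ and $c_n\le3$, and (F1) gives (6.1). By Proposition 6.1, $H_{t_1}$ lacks the Baire property on $\Sigma$.

**Step 3: Borel strategies approach $0$.** Define $\mu_N,\dots,\mu_0$ as before. Let $H^N$ trade only on the intervals $[t_{n+1},t_n]$ with $1\le n\le N+1$, and only before a stop. On such an interval it buys the pair $J_{n-1}$ at constant speed, up to the position

$$r_{n-1}\big(3+\mu_{n-1},\ 3+g(\mu_{n-1})\big).$$

By (F2), $H^N_{t_n}\in Z_n(\sigma_n)$ for $n\le N$. By (2.2), $\Gamma_n\le C(2^nr_{n-1})^\alpha$. On the other hand, $s_n\ge C^{-1}r_0(\delta/(4A))^n$. Choosing first $\delta$ and then $r_0$ small gives $\Gamma_n\le s_n$ for all $n$.

By the equality case of (6.5), $V(H^N)\ge0$ on paths that stop at $t_n$ with $n\le N$. On all other paths, $|V(H^N)|\le Cr_N$. This proves (a), and Step 2 proves (b). The argument of Step 6 in Section 6.2 proves (c). ∎

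## Appendix

*Proof of Lemma 4.1.* The map $(x,P)\mapsto E^P[e^{\gamma f(\cdot,x)}]$ is usa by [BS, Proposition 7.48]. Hence $\bar f$ is usa by [BS, Proposition 7.47]. Under each element of $\mathfrak P_t(\omega)$, the variables $Y$ and $Z$ are a.s. constant. So the inequality "$\le$" follows from Assumption 2.1(2).

For the converse, apply [BS, Proposition 7.50] on the analytic set $\{(\omega^t,x,P):P\in\mathfrak P_t(\omega)\}$. For each $\varepsilon>0$, it gives a universally measurable selector $\nu(\omega^t,x)\in\mathfrak P_t(\omega)$ with

$$E^{\nu(\omega^t,x)}[e^{\gamma f(\cdot,x)}]\ge\big(e^{\gamma\bar f(\omega,x)}-\varepsilon\big)^+\wedge\varepsilon^{-1}.$$

Paste the kernel $\nu(\omega^t,Z(\omega))$ onto an arbitrary element of $\mathfrak P_s$, using Assumption 2.1(3). Then let $\varepsilon\downarrow0$ and use monotone convergence. ∎

The following fact goes back to Artstein [Ar].

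**Lemma A.1.** *Let $u^n\to u$ weakly in $L^\alpha([0,1];\mathbb R^d)$ with $\alpha>1$. For a.e. $t$, let $\mathcal A_t$ be a closed convex set containing all cluster points of $(u^n_t)$. Then $u_t\in\mathcal A_t$ for a.e. $t$.*

*Proof.* Pass to a subsequence along which $\mathbf 1_{\{|u^n|\le M\}}(1,u^n)$ converges weakly in $L^2$ to some $z^M$, for every $M\in\mathbb N$. By Mazur's lemma, for a.e. $t$ the vector $z^M_t$ lies in the closed convex hull of the cluster points of this bounded sequence. So it lies in the closed convex cone generated by $\{1\}\times\mathcal A_t$.

By uniform integrability, $z^M\to(1,u)$ in $L^1$ as $M\to\infty$. Thus $(1,u_t)$ lies in the same cone for a.e. $t$, which means that $u_t\in\mathcal A_t$. ∎
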